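# A SHORT PROOF OF BIRGÉ'S RISK BOUND FOR HISTOGRAMS OF DECREASING DENSITIES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a decreasing density on $[a;a+L]$ bounded by $H$, where $a$, $L$ and $H$ are known, and put $S=\operatorname{Log}(HL+1)$. Birgé (1987b) showed that a histogram with geometrically growing bins, based on $n$ independent observations, has $\mathbb L^1$-risk at most $1.89(S/n)^{1/3}+0.20(S/n)^{2/3}$. We give a self-contained proof in which the bias has to be computed only for the indicator of an interval. For the same estimator, the proof gives $0.14$ in place of $0.20$. With a simpler choice of the bins, the second term disappears.

*AMS subject classifications.* Primary 62G07; secondary 62C20.
*Key words and phrases.* Histograms, decreasing densities, level sets, minimax risk.

**1. Introduction.** Let $\Theta(a,H,L)$ be the class of decreasing (that is, nonincreasing) densities on $[a;a+L]$ which do not exceed $H$, and let $S=\operatorname{Log}(HL+1)$. Writing $\|\cdot\|$ for the $\mathbb L^1$-norm, we measure the quality of an estimator $\hat f_n$, computed from $n$ independent observations with density $f$, by

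$$R_n(\hat f_n,f)=\mathbb E_f\|\hat f_n-f\|.$$

Theorem 1 of Birgé (1987b) states that an explicit histogram satisfies, for all $n$ and $S$,

$$\sup_{f\in\Theta(a,H,L)}R_n(\hat f_n,f)\le 1.89(S/n)^{1/3}+0.20(S/n)^{2/3}.\tag{1.1}$$

The order is optimal when $S\ge1.3$ and $n\ge39S$, since the minimax risk then exceeds $0.195(S/n)^{1/3}$ [Birgé (1987a)].

The approximation argument behind (1.1) has often been reused. Daskalakis, Diakonikolas, Servedio, Valiant and Valiant (2013) adapt it to discrete distributions. Baraud, Halconruy and Maillard (2022) prove a version in which the variation of $f$ replaces $H$. A different approach, based on trees and Vapnik–Chervonenkis bounds, is due to Devroye and Reddad (2019); for $\Theta(0,H,1)$ it gives the order $(\operatorname{Log}(Hn^{1/3})/n)^{1/3}$ with an unspecified constant. For (1.1) itself, the simplest earlier proof that we know is the original one.

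That proof bounds the bias on each bin by the oscillation of $f$, sums by parts and compares the result with a lower Riemann sum. With about $t$ bins, it arrives at the risk bound $\exp(S/t)-1+(t/n)^{1/2}$. A separate analytic inequality, Lemma A.2 of Birgé (1987a), then leads to (1.1).

We shall use instead the fact that a decreasing function is a superposition of indicators of intervals with a common left endpoint. Averaging over the bins alters such an indicator on one bin only, and the error is an explicit quadratic. Completing the square and integrating over the levels bounds the bias by $S/t$, whence

$$R_n(\hat f_n,f)\le S/t+(t/n)^{1/2}.\tag{1.2}$$

The oscillation inequality, the summation by parts and the Riemann sum are not needed. Neither is Lemma A.2, because the exponential never appears. The minimum of (1.2) over $t$ is exactly $\frac32(2S/n)^{1/3}$, which accounts for the constant $1.89$.

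The superposition is classical. It is the layer-cake formula or, after normalization, the representation of decreasing densities as mixtures of uniform ones [Khintchine (1938), Williamson (1956)], and checking a convex inequality on the components of a mixture is a standard device. The estimator and the splitting of the error are Birgé's. So is the bound for the random term, in which we only replace a concavity argument by the Cauchy–Schwarz inequality. Our contribution is the treatment of the bias.

**2. Risk of histograms with geometric bins.** Fix $a$, $H$, $L$ and a real number $t>0$. Define the integer $p$ and the numbers $h$, $c$ by

$$p-1<t\le p,\qquad h=S/t,\qquad c=L/(e^{ph}-1).\tag{2.1}$$

Since $e^{ph}-1\ge e^S-1=HL$, we have

$$cH\le1.\tag{2.2}$$

The points $x_j=a+c(e^{jh}-1)$, $0\le j\le p$, cut $[a;a+L]$ into $p$ bins $I_j=[x_j;x_{j+1})$. If $N_j$ observations fall in $I_j$, the histogram is

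$$\hat f_n=\sum_{j=0}^{p-1}\frac{N_j}{n(x_{j+1}-x_j)}\,1_{I_j}.$$

For $t=(2S)^{2/3}n^{1/3}+2S/3$ this is precisely the estimator of Birgé (1987b), whose parameter $\gamma$ is $e^h-1$. Part (ii) of the following theorem therefore contains (1.1).

**THEOREM 1.** *Inequality* (1.2) *holds for all $n\ge1$, $t>0$ and $f\in\Theta(a,H,L)$. In particular:*

(i) *if $t=(2S)^{2/3}n^{1/3}$, then $R_n(\hat f_n,f)\le1.89(S/n)^{1/3}$;*

(ii) *if $t=(2S)^{2/3}n^{1/3}+2S/3$, then $R_n(\hat f_n,f)\le1.89(S/n)^{1/3}+0.14(S/n)^{2/3}$.*

**PROOF.** Translate the axis so that $a=c$; then $x_j=ce^{jh}$. For a function $u$ on $[c;c+L]$, let $\bar u$ be the function equal on each bin to the mean of $u$ over that bin. We have

$$R_n(\hat f_n,f)\le\|f-\bar f\|+\mathbb E_f\|\hat f_n-\bar f\|.$$

To bound the first term, begin with $u=1_{[c;y]}$, where $c\le y\le c+L$. Choose a bin whose closure contains $y$ and write its endpoints as $\alpha^2$ and $\beta^2$, with $\alpha>0$ and $\beta=\alpha e^{h/2}$. On this bin $\bar u=(y-\alpha^2)/(\beta^2-\alpha^2)$, and elsewhere $\bar u=u$ almost everywhere. From the identity

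$$(y-\alpha^2)(\beta^2-y)=y(\beta-\alpha)^2-(y-\alpha\beta)^2$$

we get

$$\|u-\bar u\|=\frac{2(y-\alpha^2)(\beta^2-y)}{\beta^2-\alpha^2}\le2y\,\frac{\beta-\alpha}{\beta+\alpha}=2y\tanh\frac h4\le\frac{hy}2.\tag{2.3}$$

Now $f=\int_0^H u_s\,ds$ with $u_s=1_{\{f>s\}}$. Since $f$ decreases, $\{f>s\}$ is an interval, possibly empty, with endpoints $c$ and $y(s)$, say. Moreover $\int_0^H(y(s)-c)\,ds=\int f=1$. Fubini's theorem, (2.3) and (2.2) give

$$\|f-\bar f\|\le\int_0^H\|u_s-\bar u_s\|\,ds\le\frac h2\int_0^Hy(s)\,ds=\frac h2(1+cH)\le\frac St.\tag{2.4}$$

For the second term, put $\pi_j=\int_{I_j}f$. The frequency $N_j/n$ has mean $\pi_j$ and variance $\pi_j(1-\pi_j)/n$. As $\sum\pi_j=1$ and $\sum(1-\pi_j)=p-1<t$, the Cauchy–Schwarz inequality yields

$$\mathbb E_f\|\hat f_n-\bar f\|=\sum_{j=0}^{p-1}\mathbb E_f\left|\frac{N_j}n-\pi_j\right|\le\sum_{j=0}^{p-1}\left(\frac{\pi_j(1-\pi_j)}n\right)^{1/2}\le\left(\frac tn\right)^{1/2}.\tag{2.5}$$

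This proves (1.2).

It remains to substitute the two values of $t$. Write $\varepsilon=(2S/n)^{1/3}$ and $t=\tau n\varepsilon^2$, so that the right-hand side of (1.2) is

$$\varepsilon\varphi(\tau),\qquad\text{where }\varphi(\tau)=\frac1{2\tau}+\tau^{1/2}.$$

In case (i), $\tau=1$ and $\varphi(1)=3/2$. In case (ii), $\tau=1+\varepsilon/3$. Since $z-z^2\le1/4$ for every real $z$,

$$2\varphi'(\tau)=(\tau^{-1/2}-\tau^{-1})+(\tau^{-1}-\tau^{-2})\le1/2\qquad\text{for all }\tau>0,$$

and hence $\varphi(1+\varepsilon/3)\le3/2+\varepsilon/12$. Both claims follow, because $\frac32\,2^{1/3}<1.89$ and $2^{2/3}/12<0.14$. □

**REMARKS.**

(i) The proof explains the form of the estimator. By (2.3), the error for $1_{[c;y]}$, divided by $y$, is controlled by the ratio of the endpoints of the bin containing $y$. One therefore gives this ratio the same value on every bin. The choice $c=1/H$ makes the two terms of $1+cH$ equal, and $[c;c+L]$ then has length exactly $S$ on the logarithmic scale.

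(ii) Keeping the hyperbolic tangent in (2.3) gives $\|f-\bar f\|\le4\tanh(h/4)$. This value is attained whenever $t$ is an integer and $e^{h/2}\le2\le e^{S-h/2}$, and so for all large integers $t$ if $HL>1$. Indeed, $cH=1$ in this case. Let $y_0=ce^{h/2}$ and $y_1=ce^{S-h/2}$, and choose $w\in[0;1]$ with $wy_0+(1-w)y_1=2c$. Then

$$f=H\left(w1_{[c;y_0]}+(1-w)1_{[c;y_1]}\right)$$

belongs to $\Theta(c,H,L)$. The points $y_0$ and $y_1$ are the values of $\alpha\beta$ for the first and the last bin, so the first inequality in (2.3) is an equality for both. Either they coincide or they lie in different bins. The two errors therefore add, and $\|f-\bar f\|=4\tanh(h/4)=h+O(h^3)$.

**3. Concluding remarks.**

— Suppose that the bins are built from $H$, while $f$ belongs to $\Theta(a,H_0,L)$ for some other value $H_0$. Integrating up to $H_0$ in (2.4) gives

$$R_n(\hat f_n,f)\le\frac S{2t}\left(1+\frac{H_0}H\right)+\left(\frac tn\right)^{1/2}.$$

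The same inequality, with $\exp(S/t)-1$ in place of $S/t$, is the starting point for the adaptive result of Birgé (1987b, Section 3), where $a$, $H$ and $L$ are estimated from the data. The rest of that argument concerns order statistics, and we do not revisit it.

— Remark (ii) concerns the bias alone. We do not claim that $1.89$ is the best constant for the risk of this histogram or for the minimax risk.
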